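\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf A}
\newcommand{\bR}{\mathbf R}
\newcommand{\pp}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the learnability of the $Q$-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cognitive diagnosis, the $Q$-matrix records which of $k$ skills each test
item calls for. Liu, Xu and Ying proved that, in the DINA model with known
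guessing probabilities, this matrix can be estimated consistently up to the
order of its columns, even if the slipping probabilities are unknown. We give a
short proof of their theorem. To each nonzero entry of the true matrix we attach
a $2\times2$ determinant of response moments. None of these determinants
vanishes at the true distribution, while every wrong matrix forces one of them
to vanish. The proof has no case analysis, and it needs only $k+1$ of the $2^k$
skill profiles to occur in the population.
\end{abstract}

\section{Introduction}\label{SecIntro}

A diagnostic test is meant to reveal which skills, or attributes, a subject has
mastered. Its design is summarized by the $Q$-matrix \cite{Tatsuoka}, a binary
array with a row for each of $m$ items and a column for each of $k$ attributes,
in which a one marks an attribute that an item needs. Response models built on
this matrix include the conjunctive DINA model \cite{Junker}, the disjunctive
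DINO model \cite{Templin} and the generalized DINA model \cite{dela}; the book
\cite{Rupp} surveys the field.

Whether the matrix can be recovered from the responses alone was studied by Liu,
Xu and Ying \cite{LXY}. Their main result, Theorem~4.2 of that paper, concerns
the DINA model with known guessing and unknown slipping probabilities. It says
that a least squares estimator finds $Q$ up to column order, provided that $Q$
contains an identity block, every attribute is used by at least two items, and
all attribute profiles occur. Subsequent work has mostly changed the hypotheses.
The companion preprint \cite{LXY2} treats unknown guessing probabilities, again
by way of two technical propositions proved in an appendix. For unknown item
parameters, identifiability was proved with two identity blocks in
\cite{Chen,XuShang}. Gu and Xu \cite{GuXu} found necessary and sufficient
conditions for identifying $Q$ jointly with all parameters; these ask, among
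other things, for three items per attribute. Attribute hierarchies are treated
in \cite{GuXuH}. Lin and Xu \cite{LinXu} use Hasse diagrams to characterize
identifiability in noiseless models without an identity block. They also give
sufficient conditions for the DINA model when mastery raises the chance of
success on every item, a restriction that is not made in \cite{LXY}.

The difficulty in the theorem of \cite{LXY} lies in the freedom of a competing
matrix. It need not contain an identity block, it comes with its own slipping
probabilities and attribute distribution, and it has to be excluded uniformly in
these parameters. The original proof puts a matrix of response probabilities in
block triangular form and compares column spaces in two propositions, whose
proofs run through eight cases. It then removes guessing by an induction and
obtains uniformity by compactness.

The aim of this paper is to prove the same theorem, for the same estimators, by
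a much shorter argument. Suppose that item $i$ requires attribute $j$, and let
$Z_j$ be the set of items that do not require $j$. We compare the effect on a
response moment of adding item $i$ to $Z_j$ with the effect of adding it to all
the other items. Under the true matrix the two effects differ, because only the
first addition brings in a new attribute. Under any wrong matrix there is a pair
$(i,j)$ for which neither addition brings in a new attribute, and then the two
effects agree whatever the parameters are. One $2\times2$ determinant therefore
separates each wrong model from the truth.

Several ingredients are borrowed. Centering the responses at the guessing
probabilities is the row transformation $D$ of \cite{LXY}, developed further in
\cite{Xu}. The observation that a redundant item multiplies a moment by a
constant, and its use on the set of all items, also come from \cite{LXY}. Our
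combinatorial lemma is a variant of the classical fact that an invertible
zero--one Boolean matrix is a permutation matrix \cite{Luce}. Detecting latent
structure by vanishing minors goes back to Spearman's tetrads \cite{Spearman};
see \cite{Jernite,Gu} for rank tests with binary latent variables. Our
contribution is the use of the sets $Z_j$ and the resulting determinants, which
treat all competing matrices alike. Each of the borrowed facts that we need is
proved below.

Section~\ref{SecBasic} sets up the notation and states the result for noiseless
responses. Section~\ref{SecKnown} adds known slipping and guessing, and
Section~\ref{SecSlip} states the main theorem, in which slipping is unknown.
Section~\ref{SecDis} contains some comments. All three theorems are proved
together in Section~\ref{SecProof}.

\section{Model specifications and basic results}\label{SecBasic}

The models and estimators in this section and the next two are those of
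\cite{LXY}, written with sets of items as indices.

\subsection{Basic model specifications}

The numbers $m$ and $k$ are known. We write $[m]=\{1,\ldots,m\}$, and abbreviate
$U\cup\{i\}$ and $U\setminus\{i\}$ to $U+i$ and $U-i$. The vectors $\zero$,
$\one$ and $e_j$ are the zero vector, the vector of ones and the $j$th unit
vector, and $|\cdot|$ is the Euclidean norm.

\emph{Attributes.} A subject has an unobserved profile
$\bA=(A^1,\ldots,A^k)\in\{0,1\}^k$, which we also regard as a subset of $[k]$.
The set of probability vectors $\pp=(p_{\bA}:\bA\in\{0,1\}^k)$ is denoted by
$\mathcal P$.

\emph{Responses.} The subject's answers form a vector
$\bR=(R^1,\ldots,R^m)\in\{0,1\}^m$. The data are the vectors
$\bR_1,\ldots,\bR_N$ of $N$ subjects.

\emph{$Q$-matrix.} The true matrix is $Q$, and it has no zero row. A candidate
$Q'$ is any binary $m\times k$ matrix. Item $i$ \emph{requires} attribute $j$ in
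$Q'$ if $Q'_{ij}=1$. The capability indicator
\begin{equation}\label{xi}
\xi^i(\bA,Q')=\prod_{j:\,Q'_{ij}=1}A^j
\end{equation}
equals one when $\bA$ contains everything that item $i$ requires. In this
section the responses are noiseless, so that $R^i=\xi^i(\bA,Q)$.

\subsection{Estimation of the $Q$-matrix}

The matrix $T(Q')$ has a row for each $U\subseteq[m]$ and a column for each
profile, and the vector $\alpha$ lists the observed rates of joint success:
\[
T(Q')_{U,\bA}=\prod_{i\in U}\xi^i(\bA,Q'),\qquad
\alpha_U=\frac1N\sum_{r=1}^N\prod_{i\in U}R_r^i .
\]
Empty products equal one. The estimators are defined by
\begin{equation}\label{EstBasic}
S(Q')=\min_{\pp\in\mathcal P}|T(Q')\pp-\alpha|,\qquad
\hat Q=\argmin_{Q'}S(Q'),\qquad
\tilde\pp=\argmin_{\pp}|T(\hat Q)\pp-\alpha| .
\end{equation}
Here and later, ties are broken by any measurable rule. The minimization
defining $\tilde\pp$ may be taken over $\mathcal P$ or over all real vectors
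with sum one; our results hold for both choices.

In \cite{LXY} the row $U=\emptyset$ and the column $\bA=\zero$ are left out.
This makes no difference, since the row has zero residual and the rest of the
column is zero. (For candidates with a zero row, see Remark~\ref{RemZero}.)

\subsection{Example}

The idea of the proof can be seen in the three-item test used in \cite{LXY}. Let
\[
Q=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix},\qquad
Q'=\begin{pmatrix}1&0\\0&1\\0&1\end{pmatrix},\qquad
\Delta(x)=x_{\{2\}}x_{\{1,2,3\}}-x_{\{2,3\}}x_{\{1,2\}} .
\]
For $x=T(Q)\pp$ we have
$\Delta(x)=(p_{01}+p_{11})p_{11}-p_{11}^2=p_{01}p_{11}$. Under $Q'$, item 3
requires nothing beyond item 2. Hence every $x=T(Q')\pp'$ satisfies
$x_{\{2,3\}}=x_{\{2\}}$ and $x_{\{1,2,3\}}=x_{\{1,2\}}$, which gives
$\Delta(x)=0$. If capable subjects may slip on item 3, the right-hand sides of
these two equations are multiplied by the same factor. The determinant still
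vanishes, and we do not need to know the factor.

\subsection{Basic results}

\begin{definition}
The relation $Q'\sim Q$ means that $Q'$ is obtained from $Q$ by permuting
columns. The matrix $Q$ is \emph{complete} \cite{Chiu} if $e_1,\ldots,e_k$ all
appear among its rows.
\end{definition}

\begin{definition}
A set $U\subseteq[m]$ \emph{covers} an item $i\notin U$ in $Q'$ if, according to
$Q'$, every attribute required by $i$ is required by some item of $U$.
\end{definition}

We keep the labels that the following conditions have in \cite{LXY}.
\begin{itemize}
\item[C1] The true matrix is complete.
\item[C2] The $T$-matrix is saturated: as above, it has a row for every set of
items.
\item[C3] The subjects are independent and identically distributed, and their
profiles have distribution $\pp^*\in\mathcal P$.
\item[C4] $p^*_{\bA}>0$ for all $\bA$.
\item[C5] Every column of $Q$ contains at least two ones.
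\end{itemize}
Of C4 we need only the following part.
\begin{itemize}
\item[C4$'$] $p^*_{\one}>0$, and $p^*_{\one-e_j}>0$ for $j=1,\ldots,k$.
\end{itemize}

\begin{theorem}\label{ThmBasic}
Let the responses be noiseless, and assume \textup{C1--C3}, \textup{C4$'$} and
\textup{C5}. With probability one, the estimators \eqref{EstBasic} satisfy
$\hat Q\sim Q$ for all large $N$, and $\tilde\pp\to\pp^*$ once the columns of
$\hat Q$ are put in the order of those of $Q$.
\end{theorem}

\begin{remark}
In particular $P(\hat Q\sim Q)\to1$ and
$P(|\tilde\pp-\pp^*|\le\varepsilon)\to1$ for each $\varepsilon>0$, which is
Theorem~2.4 of \cite{LXY}. The next two theorems imply their counterparts in
\cite{LXY} in the same way.
\end{remark}

\section{DINA model with known slipping and guessing}\label{SecKnown}

\subsection{Model specification}

In the DINA model, a subject answers item $i$ correctly with probability $c_i$
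if capable of it and with probability $g_i$ otherwise, where $c,g\in[0,1]^m$.
Thus $1-c_i$ is the slipping probability and $g_i$ is the guessing probability.
Given the profile, the answers are independent. For $c'\in\mathbb R^m$, define
\begin{equation}\label{T}
T_{c',g}(Q')_{U,\bA}=\prod_{i\in U}\bigl\{g_i+(c'_i-g_i)\,\xi^i(\bA,Q')\bigr\}.
\end{equation}
Then the expectation of $\alpha$ is
\[
\alpha^*=T_{c,g}(Q)\pp^* .
\]
The matrix \eqref{T} is called $\tilde T_{c',g}(Q')$ in \cite{LXY}, where its
column $\bA=\zero$ enters the objective function as a separate term
$p_{\zero}\mathbf g$. The noiseless model is the case $c=\one$, $g=\zero$.

\subsection{Estimation and consistency}

Let
\[
S_{c',g}(Q')=\min_{\pp\in\mathcal P}|T_{c',g}(Q')\pp-\alpha| .
\]

\begin{theorem}\label{ThmKnown}
In the DINA model, assume \textup{C1--C3}, \textup{C4$'$}, \textup{C5} and
$c_i\ne g_i$ for all $i$. With $c$ and $g$ known, let
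\[
\hat Q=\argmin_{Q'}S_{c,g}(Q'),\qquad
\tilde\pp=\argmin_{\pp}|T_{c,g}(\hat Q)\pp-\alpha| .
\]
With probability one, $\hat Q\sim Q$ for all large $N$, and $\tilde\pp\to\pp^*$
once the columns of $\hat Q$ are put in the order of those of $Q$.
\end{theorem}

\begin{remark}
Theorems~3.1 and~4.2 of \cite{LXY} also assume that a vector written there as
$T_{c-g}(Q)\pp^*$ has no zero entry. Its entries are the moments in
\eqref{nonzero} below, so this assumption follows from the others.
\end{remark}

\section{Extension to unknown slipping probabilities}\label{SecSlip}

From now on $g$ is known, and $c$ is estimated separately for each candidate
matrix.

\subsection{Estimator of $c$}

\emph{A general estimator.} Let $\tilde c(Q',g)$ minimize $S_{c',g}(Q')$ over
$c'\in[0,1]^m$.

\emph{A moment estimator.} For a vector $x=(x_V:V\subseteq[m])$, define the
linear forms
\begin{equation}\label{mu}
\mu_U(x)=\sum_{V\subseteq U}x_V\prod_{i\in U\setminus V}(-g_i),
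\qquad U\subseteq[m].
\end{equation}
For $U\neq\emptyset$ these are the rows of the matrix $D$ of \cite{LXY}. Note
that $\mu_U(\alpha)$ is the sample mean of $\prod_{i\in U}(R^i-g_i)$. If some
set covers item $i$ in $Q'$, choose any such set $U$ and put
\begin{equation}\label{cbar}
\bar c_i(Q',g)=g_i+\frac{\mu_{U+i}(\alpha)}{\mu_U(\alpha)},
\end{equation}
with an arbitrary value if the denominator is zero.

\emph{Combined estimator.} The vector $\hat c(Q',g)$ uses \eqref{cbar} for each
item that can be covered. Its other coordinates minimize $S_{c',g}(Q')$ with
these held fixed. Finally, all coordinates are truncated to $[0,1]$.

\subsection{Consistency result}

The following statement contains the main theorem of \cite{LXY}.

\begin{theorem}\label{ThmMain}
In the DINA model, assume \textup{C1--C3}, \textup{C4$'$}, \textup{C5} and
$c_i\ne g_i$ for all $i$. With $g$ known, let
\[
\hat Q=\argmin_{Q'}S_{\hat c(Q',g),g}(Q'),\qquad
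\tilde\pp=\argmin_{\pp}|T_{\hat c(\hat Q,g),g}(\hat Q)\pp-\alpha| .
\]
With probability one, $\hat Q\sim Q$ for all large $N$, and $\tilde\pp\to\pp^*$
once the columns of $\hat Q$ are put in the order of those of $Q$. Moreover,
$\hat c(\hat Q,g)$ and $\tilde c(Q,g)$ converge to $c$ with probability one.
\end{theorem}

\begin{remark}
In Theorem~4.2 of \cite{LXY}, consistency of $\tilde c(Q,g)$ is an extra
hypothesis for the assertion about $\tilde\pp$. Here it is part of the
conclusion.
\end{remark}

\section{Discussion}\label{SecDis}

The proof shows what each hypothesis is for. Completeness ensures that in any
wrong matrix one of the sets $Z_j$ covers an item that it should not cover. Condition
C5 makes each item redundant in the full test, which supplies a second equation
from which its slipping probability can be eliminated. Condition C4$'$ and the
inequalities $c_i\ne g_i$ make the determinants nonzero at the truth. In
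particular, subjects who lack two or more attributes need not be present at all.

The argument also gives a rate for fixed $m$ and $k$. Section~\ref{SecFinal}
uses the data only through the convergence $\alpha\to\alpha^*$. Hence there is
an $\eta>0$, depending on the true parameters, such that $\hat Q\sim Q$ whenever
$\max_U|\alpha_U-\alpha^*_U|<\eta$; otherwise a sequence of exceptions would
converge to $\alpha^*$. Hoeffding's inequality \cite{Hoeffding} for a mean of
independent Bernoulli variables gives
$P(|\alpha_U-\alpha^*_U|\ge\eta)\le2e^{-2N\eta^2}$ for each $U$. Therefore
$P(\hat Q\nsim Q)\le2^{m+1}e^{-2N\eta^2}$ in all three theorems.

There are two limitations. The forms $\mu_U$ depend on $g$, so the method does
not by itself reach the results of \cite{GuXu,LinXu} for unknown guessing
probabilities. Also, the determinants are indexed by the true matrix. They serve
to analyze $\hat Q$ and do not reduce the cost of computing it.

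\section{Proofs of the theorems}\label{SecProof}

We work under the hypotheses of Theorem~\ref{ThmMain}. By C1, the items can be
numbered so that row $j$ of $Q$ is $e_j$ for $j\in[k]$. Let
\[
Z_j=\{i\in[m]:Q_{ij}=0\}.
\]

\subsection{Lemmas and propositions}

\begin{lemma}\label{LemCover}
If $Q'\nsim Q$, there is a pair $(i,j)$ with $Q_{ij}=1$ such that $Z_j$ covers
$i$ in $Q'$.
\end{lemma}

\begin{proof}
Let $C_j=[m]\setminus Z_j$ and $C'_l=\{i:Q'_{il}=1\}$ be the supports of the
columns of $Q$ and $Q'$. If there is no such pair, then
\begin{equation}\label{union}
\text{for all $j$ and all $i\in C_j$, there is an $l$ with }
i\in C'_l\subseteq C_j .
\end{equation}
Taking $i=j$ gives an index $l(j)$ with $j\in C'_{l(j)}\subseteq C_j$. Since
$C_j\cap[k]=\{j\}$, we get $C'_{l(j)}\cap[k]=\{j\}$, so the $k$ indices $l(j)$
are distinct. After permuting the columns of $Q'$, we have
$j\in C'_j\subseteq C_j$ for every $j$. Now $C'_l\subseteq C_j$ implies
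$l\in C_j\cap[k]$, that is, $l=j$. Thus \eqref{union} gives $C_j\subseteq C'_j$,
and the two matrices are equal. This contradicts $Q'\nsim Q$.
\end{proof}

Given a candidate $Q'$ and arbitrary real vectors $c'$ and $\pp'$, write
\[
d'_i=c'_i-g_i,\qquad d'_U=\prod_{i\in U}d'_i,\qquad
F'(U)=\sum_{\bA}p'_{\bA}\prod_{i\in U}\xi^i(\bA,Q').
\]
The same symbols without primes refer to $(Q,c,\pp^*)$. Thus $F(U)$ is the
probability that a subject is capable of all the items in $U$.

\begin{lemma}\label{LemMoment}
If $x=T_{c',g}(Q')\pp'$, then $\mu_U(x)=d'_UF'(U)$ for all $U$. Consequently,
\begin{equation}\label{ratio}
\mu_{U+i}(x)=d'_i\,\mu_U(x)\qquad\text{whenever $U$ covers $i$ in $Q'$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\bA$ and put $t_i=g_i+d'_i\,\xi^i(\bA,Q')$. By \eqref{T} and \eqref{mu},
the value of $\mu_U$ on column $\bA$ of $T_{c',g}(Q')$ is
\[
\sum_{V\subseteq U}\prod_{i\in V}t_i\prod_{i\in U\setminus V}(-g_i)
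=\prod_{i\in U}(t_i-g_i)=d'_U\prod_{i\in U}\xi^i(\bA,Q').
\]
Multiply by $p'_{\bA}$ and sum over $\bA$ to get the first claim. If $U$ covers
$i$, every profile capable of all the items in $U$ is capable of $i$. Then
$F'(U+i)=F'(U)$, and \eqref{ratio} follows.
\end{proof}

Since every $d_i$ is nonzero and $F(U)\ge p^*_{\one}>0$, the lemma gives
\begin{equation}\label{nonzero}
\mu_U(\alpha^*)=d_UF(U)\ne0\qquad\text{for all }U\subseteq[m].
\end{equation}
For each pair $(i,j)$ with $Q_{ij}=1$, define the determinant
\[
\Delta_{ij}(x)=\mu_{Z_j}(x)\,\mu_{[m]}(x)-\mu_{Z_j+i}(x)\,\mu_{[m]-i}(x).
\]

\begin{proposition}\label{PropDet}
None of the determinants $\Delta_{ij}$ vanishes at $\alpha^*$. If $Q'\nsim Q$,
then one of them vanishes at $T_{c',g}(Q')\pp'$ for all real $c'$ and $\pp'$.
\end{proposition}

\begin{proof}
The set $Z_j$ contains the items in $[k]-j$, so in $Q$ its items together
require exactly the attributes other than $j$. Hence
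$F(Z_j)=p^*_{\one}+p^*_{\one-e_j}$. Each of the sets $Z_j+i$, $[m]$ and $[m]-i$
requires all the attributes, the last one by C5, so $F$ equals $p^*_{\one}$ on
each. Since $d_{Z_j+i}\,d_{[m]-i}=d_{Z_j}d_{[m]}$, Lemma~\ref{LemMoment} and
C4$'$ give
\[
\Delta_{ij}(\alpha^*)=d_{Z_j}\,d_{[m]}\,p^*_{\one}\,p^*_{\one-e_j}\ne0 .
\]

If $Q'\nsim Q$, take the pair $(i,j)$ from Lemma~\ref{LemCover}. In $Q'$, item
$i$ is covered by $Z_j$, and hence also by $[m]-i\supseteq Z_j$. For
$x=T_{c',g}(Q')\pp'$, two applications of \eqref{ratio} give
\[
\Delta_{ij}(x)=\mu_{Z_j}(x)\cdot d'_i\,\mu_{[m]-i}(x)
-d'_i\,\mu_{Z_j}(x)\cdot\mu_{[m]-i}(x)=0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{PropFit}
Let $Q_N$ be candidates and let $c_N$ and $\pp_N$ be real vectors such that
$x_N=T_{c_N,g}(Q_N)\pp_N\to\alpha^*$. Then $Q_N\sim Q$ for all large $N$, and
$c_N\to c$. If the attributes are relabeled so that $Q_N=Q$, then also
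$\pp_N\to\pp^*$.
\end{proposition}

\begin{proof}
The finitely many polynomials $\Delta_{ij}$ are nonzero at $\alpha^*$, and so at
$x_N$ for all large $N$. For these $N$, Proposition~\ref{PropDet} gives
$Q_N\sim Q$. Relabel the attributes in $Q_N$ and $\pp_N$ so that $Q_N=Q$; this
leaves $x_N$ unchanged. By C5, the set $[m]-i$ covers $i$ in $Q$, so
\eqref{ratio} and \eqref{nonzero} give
\[
c_{N,i}-g_i=\frac{\mu_{[m]}(x_N)}{\mu_{[m]-i}(x_N)}
\longrightarrow\frac{\mu_{[m]}(\alpha^*)}{\mu_{[m]-i}(\alpha^*)}=c_i-g_i .
\]
A set of items $U\subseteq[k]$ requires exactly the attributes in $U$, so
Lemma~\ref{LemMoment} gives
\[
\sum_{\bA\supseteq U}p_{N,\bA}
=\frac{\mu_U(x_N)}{\prod_{i\in U}(c_{N,i}-g_i)}
\longrightarrow\frac{\mu_U(\alpha^*)}{d_U}=\sum_{\bA\supseteq U}p^*_{\bA}.
\]
By inclusion--exclusion, $\pp_N\to\pp^*$.
\end{proof}

\subsection{Proof of the theorems}\label{SecFinal}

By the strong law of large numbers, $\alpha\to\alpha^*$ with probability one. We
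argue on this event. It remains to check that the fitted vectors converge to
$\alpha^*$.

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
By C5 every item can be covered in $Q$, so each coordinate of $\hat c(Q,g)$ is
the truncation of an estimate \eqref{cbar}. By \eqref{ratio} and
\eqref{nonzero}, that estimate tends to $c_i\in[0,1]$ for every choice of
covering set. Thus $\hat c(Q,g)\to c$. The definitions of $\tilde\pp$, $\hat Q$
and $S$ now give
\begin{equation}\label{chain}
\begin{split}
|T_{\hat c(\hat Q,g),g}(\hat Q)\tilde\pp-\alpha|
&\le S_{\hat c(\hat Q,g),g}(\hat Q)\le S_{\hat c(Q,g),g}(Q)\\
&\le|T_{\hat c(Q,g),g}(Q)\pp^*-\alpha|\longrightarrow0 .
\end{split}
\end{equation}
Proposition~\ref{PropFit} yields the assertions about $\hat Q$,
$\hat c(\hat Q,g)$ and $\tilde\pp$. Finally, $\tilde c=\tilde c(Q,g)$ satisfies
$S_{\tilde c,g}(Q)\le S_{c,g}(Q)\le|\alpha^*-\alpha|\to0$. The same proposition,
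with $Q_N=Q$, $c_N=\tilde c$ and $\pp_N$ attaining $S_{\tilde c,g}(Q)$, gives
$\tilde c\to c$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{ThmBasic} and~\ref{ThmKnown}]
For Theorem~\ref{ThmKnown}, the inequalities \eqref{chain} hold with $c$ in
place of each $\hat c(\cdot,g)$, and Proposition~\ref{PropFit} applies again.
Theorem~\ref{ThmBasic} is the case $c=\one$, $g=\zero$.
\end{proof}

\begin{remark}\label{RemZero}
The proofs hold whether or not candidates with a zero row are admitted. For such
a row, \eqref{xi} makes every profile capable, whereas the formulas of
\cite{LXY}, read literally, make the profile $\zero$ incapable. Under that
convention Lemma~\ref{LemMoment} is unchanged, except that \eqref{ratio} needs
$U\ne\emptyset$. If $k\ge2$, every $Z_j$ is nonempty and the proofs apply word
for word. If $k=1$, that convention gives a zero row the same meaning as the row
$(1)$, so the standing exclusion of zero rows in \cite{LXY} must be applied to
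the candidates as well.
\end{remark}

\end{document}
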